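# A SHORT PROOF OF A STRONG CONVERGENCE THEOREM FOR AN ASYMPTOTICALLY $k$-STRICT PSEUDO-CONTRACTION AND A MIXED EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Zhou and Liou proved strong convergence of a hybrid projection algorithm for an asymptotically $k$-strict pseudo-contraction and a mixed equilibrium problem with a nonempty bounded set of common solutions. We give a short proof of their theorem under the same hypotheses. Their conditions on the auxiliary function, which include $\eta$-strong convexity and a weak-to-strong sequentially continuous derivative, force bounded subsets of the domain to be relatively compact. The limit can therefore be identified by continuity, without a demiclosedness principle.

*Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* Mixed equilibrium problem, asymptotically $k$-strict pseudo-contraction, hybrid projection method, bounded compactness.

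## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $\varphi:C\to\mathbb R$ and a bifunction $\Theta:C\times C\to\mathbb R$ vanishing on the diagonal, the mixed equilibrium problem asks for $x^*\in C$ with

$$\text{(MEP)}\qquad \Theta(x^*,z)+\varphi(z)-\varphi(x^*)\ge0,\quad\forall z\in C.$$

We write $\Omega$ for its solution set and $F(T)$ for the fixed point set of a mapping $T:C\to C$. The aim is to approximate the point of $F(T)\cap\Omega$ nearest to a given $x_0\in C$.

Hybrid methods do this by projecting $x_0$, at each step, onto an intersection $C_n\cap Q_n$ of two convex sets that contain all solutions. They go back to Haugazeau; see Bauschke and Combettes [2] and Nakajo and Takahashi [7]. Kim and Xu [5] applied them to asymptotically $k$-strict pseudo-contractions, and Tada and Takahashi [9] to a nonexpansive mapping together with an equilibrium problem. Yao, Zhou and Liou [10, Theorem 3.1] combined these settings, using the auxiliary problem of Ceng and Yao [3], which depends on a function $K$ and a mapping $\eta$.

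The proof in [10] works with weak cluster points, as does the general principle of [2]. To put these points in $F(T)$, it converts an estimate for $I-T^n$ into one for $I-T$ and quotes the demiclosedness principle of [5]. To put them in $\Omega$, it uses a Minty-type argument. It then returns to norm convergence through a lemma of [6], for which it quotes the closedness and convexity of $F(T)$ and $\Omega$.

We show that all these steps can be omitted. The hypotheses on $K$ and $\eta$ give every bounded sequence in $C$ a *norm* cluster point (Lemma 2.1). For the iterates, such a point is a solution by continuity, and the inequality defining $Q_n$ then shows that it is both the limit and the nearest solution. The proof of Theorem 3.1 uses only elementary Hilbert space facts.

The first two steps of our proof are the standard estimates for hybrid methods [2, 5, 7, 9, 10], and the comparison of $T^n$ with $T^{n+1}$ also occurs in [10]. Bauschke, Chen and Wang [1] replaced demiclosedness by a norm-limit argument for a different algorithm. Their sets are nested, which makes bounded iterates a Cauchy sequence, whereas the sets $C_n\cap Q_n$ need not be nested. That the continuity condition on $K'$ is restrictive has been remarked before, to our recollection by Peng and Yao [8]. Our contribution is to deduce compactness from the hypotheses and to base the proof on it. We know of no earlier proof that does so.

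## 2. Preliminaries

We write $P_Dx$ for the point of $D$ nearest to $x$, when there is exactly one. This is always the case if $D$ is nonempty, closed and convex, and then

$$\langle P_Dx-z,\;x-P_Dx\rangle\ge0,\quad\forall z\in D.\tag{1}$$

We also use the identity

$$\|tu+(1-t)v\|^2=t\|u\|^2+(1-t)\|v\|^2-t(1-t)\|u-v\|^2.\tag{2}$$

Let $0\le k<1$. We call $T:C\to C$ an *asymptotically $k$-strict pseudo-contraction* if there are numbers $\gamma_n\ge0$ with $\gamma_n\to0$ and

$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|(I-T^n)x-(I-T^n)y\|^2\tag{3}$$

for $x,y\in C$ and $n\ge0$. (The case $T^0=I$ is trivial.) Taking square roots gives

$$\|T^nx-T^ny\|\le\sqrt{1+\gamma_n}\,\|x-y\|+\sqrt k\,\big(\|x-y\|+\|T^nx-T^ny\|\big).$$

Since $\sqrt k<1$ and $\{\gamma_n\}$ is bounded, there is a constant $L$, independent of $n$, with

$$\|T^nx-T^ny\|\le L\|x-y\|.\tag{4}$$

A mapping $S:C\to C$ is *firmly nonexpansive* if $\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle$ for all $x,y\in C$. Such a mapping is nonexpansive, and expanding $\|(x-p)-(Sx-p)\|^2$ gives

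$$\|Sx-p\|^2\le\|x-p\|^2-\|x-Sx\|^2,\quad x\in C,\ p\in F(S).\tag{5}$$

Fix $r>0$, a mapping $\eta:C\times C\to H$ and a differentiable function $K:C\to\mathbb R$. For $x,y,z\in C$ put

$$f_x(y,z)=\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'(y)-K'(x),\eta(z,y)\rangle .$$

The *auxiliary problem at $x$* is to find $y\in C$ with $f_x(y,z)\ge0$ for all $z\in C$. Saying that *$S_r$ is firmly nonexpansive* means that this problem has exactly one solution $S_rx$ for each $x\in C$, and that the mapping $S_r:C\to C$ is firmly nonexpansive. The last term of $f_x(y,z)$ vanishes when $y=x$, so in this case

$$F(S_r)=\Omega.\tag{6}$$

The hypotheses of [10] on these data are the following.

- **(H)** The function $\varphi$ is convex and lower semicontinuous. The bifunction $\Theta$ satisfies $\Theta(x,y)+\Theta(y,x)\le0$, is concave and upper semicontinuous in its first variable, and is convex in its second.
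- **(i)** For some $\lambda>0$ and all $x,y\in C$, we have $\|\eta(x,y)\|\le\lambda\|x-y\|$ and $\eta(x,y)=-\eta(y,x)$. Also, $\eta$ is affine in its first variable and weakly sequentially continuous in its second.
- **(ii)** The function $K$ is $\eta$-strongly convex, that is, for some $\sigma>0$,
$$K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\tfrac\sigma2\|x-y\|^2,\quad\forall x,y\in C.$$
Its derivative $K'$ is sequentially continuous from the weak topology to the norm topology, and is $\nu$-Lipschitz for some $\nu>0$ with $\lambda\nu\le\sigma$.
- **(iii)** For every $x\in C$ there are $z_x\in C$ and a bounded set $D_x\subset C$ with $f_x(y,z_x)<0$ for all $y\in C\setminus D_x$.

**Lemma 2.1.** *If* (i) *and* (ii) *hold, then every bounded sequence in $C$ has a subsequence converging in norm to a point of $C$.*

*Proof.* Add the inequality in (ii) to the same inequality with $x$ and $y$ interchanged. By (i),

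$$\sigma\|x-y\|^2\le\langle K'(x)-K'(y),\eta(x,y)\rangle\le\lambda\|K'(x)-K'(y)\|\,\|x-y\|.\tag{7}$$

A bounded sequence in the closed convex set $C$ has a subsequence $\{u_j\}$ converging weakly to some $w\in C$. By (7) and (ii), $\sigma\|u_j-w\|\le\lambda\|K'(u_j)-K'(w)\|\to0$. □

## 3. Main results

We begin with the algorithm and the theorem of [10].

**Algorithm 3.1.** *Let $T:C\to C$ be an asymptotically $k$-strict pseudo-contraction for which $F:=F(T)\cap\Omega$ is nonempty and bounded. Choose $\delta\in(k,1)$, $\{\alpha_n\}\subset[0,1]$ and $x_0\in C$. For $n\ge0$ set*

$$\begin{cases}
y_n=S_rx_n,\\
z_n=(1-\alpha_n)x_n+\alpha_n[\delta y_n+(1-\delta)T^ny_n],\\
C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\
Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0,
\end{cases}$$

*where $\theta_n=\gamma_n\sup_{p\in F}\|x_n-p\|^2$.*

**Theorem 3.1** ([10, Theorem 3.1])**.** *In the setting of Algorithm* 3.1, *suppose that* (H) *and* (i)–(iii) *hold, that $S_r$ is firmly nonexpansive, and that $\{\alpha_n\}\subset[a,1]$ for some $a\in(0,1)$. Then $\{x_n\}$ is well defined and converges in norm to $P_Fx_0$.*

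*Proof.* **Step 1. The basic estimate.** Suppose that $x_n$ is defined, and let $p\in F$. Put

$$c=(1-\delta)(\delta-k)>0,\qquad e_n=\|x_n-y_n\|^2+c\|y_n-T^ny_n\|^2 .$$

By (2), then (3), and finally (5) and (6),

$$\begin{aligned}
\|\delta y_n+(1-\delta)T^ny_n-p\|^2
&=\delta\|y_n-p\|^2+(1-\delta)\|T^ny_n-p\|^2-\delta(1-\delta)\|y_n-T^ny_n\|^2\\
&\le(1+\gamma_n)\|y_n-p\|^2-c\|y_n-T^ny_n\|^2\\
&\le(1+\gamma_n)\|x_n-p\|^2-e_n.
\end{aligned}$$

Since $\|\cdot\|^2$ is convex and $a\le\alpha_n\le1$, it follows that

$$\|z_n-p\|^2+ae_n\le(1+\gamma_n)\|x_n-p\|^2.\tag{8}$$

In particular, $F\subset C_n$.

**Step 2. The iterates.** The sets $C_n$ and $Q_n$ are closed and convex, because their defining inequalities are affine in $z$. We have $F\subset Q_0=C$. If $F\subset Q_n$, then $C_n\cap Q_n$ contains $F$, so $x_{n+1}$ exists, and (1) gives $F\subset C_n\cap Q_n\subset Q_{n+1}$. Thus the whole sequence is defined, and $F\subset Q_n$ for all $n$.

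The inequality defining $Q_n$ can be rewritten as

$$\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2,\quad z\in Q_n.\tag{9}$$

Taking $z\in F$ shows that $\{x_n\}$ is bounded, and hence $\theta_n\to0$. Taking $z=x_{n+1}$ shows that $\|x_n-x_0\|$ increases to a finite limit and that $x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_n$, we get $z_n-x_{n+1}\to0$, so $z_n-x_n\to0$. Now (8) forces $e_n\to0$. Altogether,

$$x_{n+1}-x_n\to0,\qquad y_n-x_n\to0,\qquad T^ny_n-x_n\to0.\tag{10}$$

**Step 3. Norm cluster points lie in $F$.** Suppose that $x_{n_j}\to w$. By (10), the three sequences $x_n$, $y_n$ and $T^ny_n$ tend to $w$, both along $n=n_j$ and along $n=n_j+1$. So does $T^nw$, because $\|T^nw-T^ny_n\|\le L\|w-y_n\|$. As $S_r$ and $T$ are continuous,

$$S_rw=\lim_j y_{n_j}=w,\qquad Tw=\lim_jT(T^{n_j}w)=\lim_jT^{n_j+1}w=w.$$

By (6), $w\in F$.

**Step 4. Convergence.** By Lemma 2.1, $\{x_n\}$ has a norm cluster point $w$. Then $w\in F$, and the limit of $\|x_n-x_0\|$ must be $\|w-x_0\|$. Hence (9) with $z=w$ gives $x_n\to w$. Letting $n\to\infty$ in (9) for an arbitrary $z\in F$, we obtain

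$$\|z-w\|^2\le\|z-x_0\|^2-\|w-x_0\|^2 .$$

So $w$ is the unique point of $F$ nearest to $x_0$. □

The remaining results are supplements, on which the proof above does not depend. The first shows that the proviso on $S_r$, taken over from [10], follows from the other hypotheses. This includes the solvability of the auxiliary problem.

For solvability we use the usual argument from Fan's lemma [4, Lemma 1]: *if closed sets $A(z)\subset H$, $z\in C$, satisfy $\operatorname{conv}E\subset\bigcup_{z\in E}A(z)$ for every finite $E\subset C$, and one of them is compact, then they have a common point.*

**Proposition 3.1.** *If* (H) *and* (i)–(iii) *hold, then the auxiliary problem has exactly one solution at every $x\in C$, and $S_r$ is firmly nonexpansive.*

*Proof.* By (7), (i) and (ii),

$$\sigma\|x-y\|^2\le\langle K'(x)-K'(y),\eta(x,y)\rangle\le\|K'(x)-K'(y)\|\,\|\eta(x,y)\|\le\lambda\nu\|x-y\|^2 .$$

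Since $\lambda\nu\le\sigma$, equality holds throughout. Therefore $\|K'(x)-K'(y)\|=\nu\|x-y\|$ and $\eta(x,y)=\frac\lambda\nu(K'(x)-K'(y))$. Polarization now gives

$$f_x(y,z)=\Theta(y,z)+\varphi(z)-\varphi(y)+\frac{\lambda\nu}{r}\langle y-x,z-y\rangle .$$

This function is upper semicontinuous in $y$ and convex in $z$. So the sets $A(z)=\{y\in C:f_x(y,z)\ge0\}$ are closed, and $A(z_x)\subset D_x$ is compact by Lemma 2.1. For finite $E\subset C$ and $y\in\operatorname{conv}E$, we have $0=f_x(y,y)\le\max_{z\in E}f_x(y,z)$. Fan's lemma thus provides a solution at $x$.

If $y$ and $y'$ are solutions at $x$ and $x'$, add $f_x(y,y')\ge0$ and $f_{x'}(y',y)\ge0$. By (H), the result is $\|y-y'\|^2\le\langle y-y',x-x'\rangle$. This gives both uniqueness and firm nonexpansiveness. □

Corollaries 3.2 and 3.3 of [10] take $y_n=x_n$ on an arbitrary closed convex set $C$, where Lemma 2.1 is not available. They are the case $S=I$ of the next theorem. Here we do need a form of the demiclosedness principle of [5], which we prove directly.

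**Theorem 3.2.** *Let $C\subset H$ be nonempty, closed and convex, let $S:C\to C$ be firmly nonexpansive, and let $T:C\to C$ be an asymptotically $k$-strict pseudo-contraction. Suppose that $F:=F(T)\cap F(S)$ is nonempty and bounded. Run Algorithm* 3.1 *with this $F$, with $S$ in place of $S_r$, and with $\{\alpha_n\}\subset[a,1]$ for some $a\in(0,1)$. Then $x_n\to P_Fx_0$ in norm.*

*Proof.* Steps 1–4 apply unchanged once we find a norm cluster point. Choose a subsequence $x_{n_j}$ converging weakly to $w\in C$, and put $v_n=T^ny_n$. By (10), $v_{n_j}$ also converges weakly to $w$. For fixed $m$, (4) and (10) give

$$\|T^mv_n-v_n\|\le L\|y_n-y_{n+m}\|+\|v_{n+m}-v_n\|\to0 .$$

In terms of $B=I-T^m$, inequality (3) reads

$$(1-k)\|Bx-By\|^2\le2\langle Bx-By,x-y\rangle+\gamma_m\|x-y\|^2.\tag{11}$$

Take $x=w$ and $y=v_{n_j}$, and let $j\to\infty$. This yields

$$(1-k)\|w-T^mw\|^2\le\gamma_m\sup_n\|w-v_n\|^2.$$

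Hence $T^mw\to w$, and $Tw=w$ by continuity. Since $S$ is nonexpansive, (11) also holds for $B=I-S$ with $k$ and $\gamma_m$ replaced by $0$. Taking $x=w$ and $y=x_{n_j}$ gives $Sw=w$ in the limit. Thus $w\in F\subset Q_{n_j}$, and so

$$\|x_{n_j}-w\|^2\le\langle x_{n_j}-w,x_0-w\rangle\to0.\qquad\square$$

We turn last to the second algorithm of [10], for which [10, Theorem 3.2] asserts weak convergence.

**Algorithm 3.2.** *Let $T:C\to C$ be an asymptotically $k$-strict pseudo-contraction. Choose $\delta\in(k,1)$, $\{\alpha_n\}\subset[0,1]$ and $x_0\in C$, and set*

$$y_n=S_rx_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_n[\delta y_n+(1-\delta)T^ny_n].$$

**Theorem 3.3.** *Suppose that* (H) *and* (i)–(iii) *hold, that $F=F(T)\cap\Omega$ is nonempty, that $\sum_n\gamma_n<\infty$, and that $\{\alpha_n\}\subset[a,1]$ for some $a\in(0,1)$. Then the sequence $\{x_n\}$ of Algorithm* 3.2 *converges in norm to a point of $F$.*

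*Proof.* By Proposition 3.1 and Step 1, (8) holds with $z_n=x_{n+1}$. The products $\pi_n=\prod_{i\ge n}(1+\gamma_i)$ decrease to $1$, and

$$\pi_{n+1}\|x_{n+1}-p\|^2+ae_n\le\pi_n\|x_n-p\|^2,\quad p\in F.$$

Hence $\|x_n-p\|$ converges for each $p\in F$, and $e_n\to0$. As $x_{n+1}$ is a convex combination of $x_n$, $y_n$ and $T^ny_n$, (10) follows. Lemma 2.1 and Step 3 give a norm cluster point $w\in F$. The convergent sequence $\|x_n-w\|$ therefore has limit $0$. □
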